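\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\vn}{\mathcal{H}_{\rm vn}}
\newcommand{\ose}{\mathcal{H}_1}
\newcommand{\HV}{\mathcal{H}_V}
\newcommand{\HE}{\mathcal{H}_E}
\newcommand{\gap}{\Delta\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{On the Limits of Degree-Based Approximations of the von Neumann Graph Entropy: Exact Errors and Uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Fu, Wang, and Zhou proved that the structural information, a function of the degree sequence, is within $\log_2 e\approx1.44$ bits of the von Neumann entropy of any simple unweighted graph. We determine exactly how far approximations of this kind can be improved on simple unweighted graphs, which are not required to be connected.

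The best function of the degree sequence has worst-case error $1/4$ bit. An explicit sum over the edges, whose terms depend only on the two endpoint degrees, lowers the error to $\frac12\log_2(3/e)\approx0.071$ bit. No deterministic message passing method on anonymous nodes does better, however many rounds it uses. We also find both optimal errors under every lower bound on the minimum degree.

In contrast, optimality on each instance is unattainable. The supremum of the gap between the two entropies, over graphs of all orders with given neighbor-degree statistics, cannot be computed to a prescribed accuracy by any algorithm.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} von Neumann graph entropy $\vn$ treats the Laplacian matrix, scaled to unit trace, as a quantum state \cite{BGS}. It is used to compare, compress, and design networks. Since its definition involves every eigenvalue, it is often replaced by a cheaper quantity on large graphs.

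\subsection{Motivations}

Liu, Fu, Wang, and Zhou \cite{Liu} proposed the structural information $\ose$, the entropy of the normalized degrees, as such a replacement. For unweighted graphs of minimum degree $\delta$ they showed that the entropy gap $\ose-\vn$ is positive and at most $(\log_2e)/\delta$ bits. They then sharpened both bounds with further degree statistics. Their work leaves open where this process of sharpening ends.

\textbf{RQ1:} \emph{What is the smallest worst-case error of any function of the degree sequence?}

\textbf{RQ2:} \emph{How much is gained if nodes also learn the degrees of their neighbors, or exchange messages for arbitrarily many rounds?}

\textbf{RQ3:} \emph{Can one compute a bound that is sharp for every value of such statistics?}

\subsection{Contributions}

We write the entropy gap as a sum of edge terms. An elementary resolvent inequality bounds each term from above, and a Bethe-type determinant inequality bounds their sum from below. The results concern simple unweighted graphs, possibly disconnected, of minimum degree at least $\delta\ge1$. Table~\ref{tab:main} gives numerical values.
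\begin{itemize}
\item \textbf{Degree sequences:} The optimal worst-case error is $\frac14\log_2(1+1/\delta)$ bits (Theorem~\ref{thm:deg}).
\item \textbf{Message passing:} Our main result gives the optimal worst-case error of deterministic anonymous message passing for every $\delta$ (Theorem~\ref{thm:mp}). It is $\frac12\log_2(3/e)$ bits for $\delta\le3$. A closed formula attains it after a single exchange of degrees between neighbors.
\item \textbf{Sharp bounds:} Given the degree distribution, the sharp upper bound on the gap over graphs of all orders has a closed form. Given the distribution of the multisets of neighbor degrees, it is uncomputable (Theorem~\ref{thm:unc}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case error in bits over simple graphs of minimum degree at least $\delta$.}
\label{tab:main}
\begin{tabular}{l||c|c|c|c}
\toprule
 & $\delta=1$ & $\delta=2$ & $\delta=3$ & $\delta=4$\\
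\midrule
Structural information, bound of \cite{Liu} & 1.443 & 0.721 & 0.481 & 0.361\\
Structural information, exact & 1 & 0.585 & 0.415 & 0.322\\
Best degree estimator, exact & 0.25 & 0.146 & 0.104 & 0.080\\
Best message passing estimator, exact & 0.071 & 0.071 & 0.071 & 0.062\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Roadmap:} Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:err} answers RQ1 and RQ2, Section~\ref{sec:unc} answers RQ3, and Section~\ref{sec:con} concludes. The appendices contain the estimates for the individual kinds of edges.

\section{Related Work}\label{sec:rel}

\subsection{Approximations of the von Neumann Graph Entropy}

The closest work is \cite{Liu}, whose bound is the best uniform additive guarantee for a degree-based formula that we know of. Other formulas in the degrees come from quadratic approximations \cite{Chen,Choi,Minello}, from the R\'enyi 2-entropy \cite{Dairyko}, and from the Theil index \cite{Simmons}. These papers analyze particular formulas, while our lower bounds apply to all of them. Stochastic trace estimation and probing \cite{SLaQ,Benzi} can reach any accuracy. They distinguish nodes by random vectors or colorings, so they lie outside the classes studied here.

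\subsection{Message Passing and Local Statistics}

Message passing networks without node identifiers or random features cannot separate graphs that color refinement does not separate \cite{Xu,Morris}. Regular graphs of equal order and degree are the standard example. We show that, for the entropy, a regular example is the worst one among all graphs. Theorem~\ref{thm:unc} is a reduction from the undecidability theorem with which Bowen, Chapman, Lubotzky, and Vidick refuted the Aldous--Lyons conjecture \cite{AL1,AL2}.

\subsection{Resolvents and Determinants}

The matrix $t(L+t)^{-1}$ is known as the forest matrix or the doubly stochastic graph matrix \cite{CS,Merris}. Degree bounds on its entries have been studied before \cite{Zhang}, and we claim no novelty for \eqref{eq:entry} itself or for the Coulson-type integral \eqref{eq:logdet}. Lemma~\ref{lem:bethe} is a dual form of the determinant inequality of Csikv\'ari and Szegedy \cite{CSz}, and our proof uses the Schur complement argument of their Theorem~7.2. The resolvent of the regular tree is classical; see \cite{McKay}.

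\section{Preliminaries}\label{sec:pre}

Let $\mathcal G_\delta$ be the class of finite simple graphs of minimum degree at least $\delta\ge1$. Isolated nodes affect neither entropy. A graph $G=(V,E)$ has $m$ edges, degrees $d_v$, adjacency matrix $A$, and Laplacian $L=D-A$ with eigenvalues $\lambda_i$. \emph{From now on entropies are in nats.} We put $f(x)=x\ln x$ with $f(0)=0$. Integrals in $t$ run over $(0,\infty)$.

\begin{definition}[Entropies and entropy gap]
We set $\vn(G)=-\sum_if(\lambda_i/2m)$, $\ose(G)=-\sum_vf(d_v/2m)$, and $\gap=\ose-\vn$.
\end{definition}

For a positive semidefinite matrix $M$ let $\Gamma(M)=\tr f(M)-\sum_vf(M_{vv})$, and write $\Gamma(G)=\Gamma(L)$. Then $\Gamma(G)=2m\,\gap(G)$, and $\Gamma$ is additive over components. The clique $K_{d+1}$ has gap $\ln(1+1/d)$.

\begin{definition}[Estimators]
Color refinement starts from $c_0(v)=d_v$. The color $c_{k+1}(v)$ is the pair formed by $c_k(v)$ and the multiset of the colors $c_k$ of the neighbors of $v$. A \emph{degree estimator} is any real function of the multiset of degrees. A \emph{message passing estimator} is any real function of the sequence of multisets $\{\!\{c_k(v):v\in V\}\!\}$, $k\ge0$. We denote by $\mathcal E_{\rm deg}(\delta)$ and $\mathcal E_{\rm mp}(\delta)$ the infimum of $\sup_{G\in\mathcal G_\delta}|\widehat{\mathcal H}(G)-\vn(G)|$ over the estimators $\widehat{\mathcal H}$ of the respective kind.
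\end{definition}

For $x,y>0$ let
\[
\ell(x,y)=\int\frac{\dd t}{(t+x)(t+y)}=\frac{\ln x-\ln y}{x-y},\qquad \ell(x,x)=\frac1x .
\]
The integral shows that $\ell$ decreases in each variable, and that $\ell(x,y)-\ell(x,y')$ decreases in $x$ when $y<y'$. An \emph{$(a,b)$-edge} is an edge whose endpoints have degrees $a\le b$. For $a\le b$ put
\[
U(a,b)=U(b,a)=\ln(1+1/b)+\ell(a,b+1).
\]

\begin{definition}[Corrected structural information]
\[
\HV(G)=\sum_{v\in V}\frac{d_v}{2m}\ln\frac{2m}{d_v+1},\qquad
\HE(G)=\ose(G)-\frac1{2m}\sum_{uv\in E}U(d_u,d_v).
\]
\end{definition}

Finally, for $d\ge2$ let
\[
\tau_d=1-(d-1)\ln\frac d{d-1},\qquad h_d=\ln\Big(1+\frac1d\Big)-\tau_d ,
\]
and let $h_1=h_2$. Note that $h_1=h_2=h_3=\ln(3/e)$.

\section{Approximation Error Analysis}\label{sec:err}

\subsection{Optimal Error of Degree Estimators}

\begin{theorem}[Degree estimators]\label{thm:deg}
Every $G\in\mathcal G_\delta$ satisfies $0\le\vn(G)-\HV(G)\le\frac12\ln(1+1/\delta)$. Moreover
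\[
\mathcal E_{\rm deg}(\delta)=\tfrac14\ln(1+1/\delta),
\]
and the estimator $\HV+\frac14\ln(1+1/\delta)$ is optimal.
\end{theorem}

The proof rests on a decomposition of the gap over the edges. For $t>0$ let $R_t=(L+t)^{-1}$. The Neumann series gives
\begin{equation}\label{eq:walk}
R_t(u,v)=\sum_{\text{walks }u=x_0,\dots,x_j=v}\ \prod_{i=0}^j\frac1{d_{x_i}+t}.
\end{equation}

\begin{lemma}[Edge decomposition]\label{lem:edge}
We have $\Gamma(G)=\sum_{uv\in E}\gamma_{uv}$, where
\[
\gamma_{uv}=\int tR_t(u,v)\Big(\frac1{d_u+t}+\frac1{d_v+t}\Big)\dd t .
\]
Every $(a,b)$-edge satisfies $\ell(a,b)\le\gamma_{uv}\le U(a,b)$.
\end{lemma}
\begin{IEEEproof}
As $T\to\infty$, $\int_0^T\ln(x+t)\dd t=f(T)-T+x(1+\ln T)-f(x)+o(1)$. The eigenvalues and the diagonal entries of $M$ have the same sum, so
\begin{equation}\label{eq:logdet}
\Gamma(M)=\int\Big(\sum_v\ln(M_{vv}+t)-\ln\det(M+t)\Big)\dd t .
\end{equation}
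The integrand is $O(\ln(1/t))$ at $0$ and $O(t^{-2})$ at infinity. Integration by parts yields
\[
\Gamma(G)=\int t\tr\big[R_t-(D+t)^{-1}\big]\dd t=\int t\tr\big[R_tA(D+t)^{-1}\big]\dd t,
\]
which is the decomposition. Keeping only the one-step walk in \eqref{eq:walk} and integrating by parts gives $\gamma_{uv}\ge\ell(a,b)$.

The entries of $R_t$ are nonnegative and its rows sum to $1/t$. For any $u\ne v$ we have $\sum_{x\sim v}R_t(u,x)=(d_v+t)R_t(u,v)$. Summing row $u$ over $v$ and its neighbors therefore gives
\begin{equation}\label{eq:entry}
tR_t(u,v)\le\frac1{d_v+1+t}\qquad(u\ne v).
\end{equation}
With $d_v=b$ we obtain $\gamma_{uv}\le\ell(a,b+1)+\ell(b,b+1)=U(a,b)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:deg}]
By the definitions,
\[
2m(\vn-\HV)=\sum_{uv\in E}\big[\ln(1+1/d_u)+\ln(1+1/d_v)-\gamma_{uv}\big].
\]
For an $(a,b)$-edge, Lemma~\ref{lem:edge} and the monotonicity of $\ell$ give $\ln(1+1/b)\le\gamma_{uv}\le\ln(1+1/a)+\ln(1+1/b)$. Each of the $m$ summands thus lies in $[0,\ln(1+1/\delta)]$. This proves the inequalities and the upper bound on $\mathcal E_{\rm deg}$.

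For the lower bound take $b>\delta$. Let $G$ consist of $(\delta+1)(b+1)$ copies of $K_{\delta,b}$. Let $G'$ consist of $b(b+1)$ copies of $K_{\delta+1}$ and $\delta(\delta+1)$ copies of $K_{b+1}$. The two graphs have the same degrees, and each of the two degree values carries half of the degree sum. Hence $\gap(G')\ge\frac12\ln(1+1/\delta)$, whereas $\gap(G)\le U(\delta,b)/2\to0$ as $b\to\infty$. A degree estimator takes one value on both graphs, so on one of them it errs by at least half of the difference.
\end{IEEEproof}

The same edge bound gives $\gap\le\ln(1+1/\delta)$ on $\mathcal G_\delta$, with equality for $K_{\delta+1}$. This is the second row of Table~\ref{tab:main}.

\subsection{Optimal Error of Message Passing Estimators}

\begin{theorem}[Message passing estimators]\label{thm:mp}
Every $G\in\mathcal G_\delta$ satisfies
\begin{equation}\label{eq:main}
0\le\vn(G)-\HE(G)\le h_\delta .
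\end{equation}
Moreover $\mathcal E_{\rm mp}(\delta)=h_\delta/2$, and the estimator $\HE+h_\delta/2$ is optimal.
\end{theorem}

We need a lower bound on $\Gamma$ that loses nothing on regular trees and still applies to irregular graphs. For $w\ge0$ let
\[
\beta(w)=\max_{0\le r<1}\big[2wr+\ln(1-r^2)\big].
\]
The maximizer $r(w)$ solves $r/(1-r^2)=w$, and $\beta'(w)=2r(w)$. Thus $\beta$ is nonnegative and increasing. Since $r=w(1-r^2)\ge w-w^3$, we also have
\begin{equation}\label{eq:beta}
\beta(w)\ge w^2-w^4/2 .
\end{equation}
A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. Consequently each of its Schur complements is a Stieltjes matrix that is entrywise at most the corresponding principal submatrix.

\begin{lemma}[Bethe bound]\label{lem:bethe}
For any $n\times n$ Stieltjes matrix $M$ and any numbers $s_v>0$,
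\[
-\ln\det M\ge\sum_v(1+\ln s_v-s_vM_{vv})+\sum_{u<v}\beta\big(|M_{uv}|\sqrt{s_us_v}\big).
\]
\end{lemma}
\begin{IEEEproof}
By diagonal scaling we may assume $s_v=1$. Let $-W$ be the off-diagonal part of $M$. For $0\le\theta\le1$ let $F(\theta)$ be the minimum of $\tr Z-n-\ln\det(Z-\theta W)$ over diagonal $Z$ with $Z-\theta W\succ0$. The objective has a positive definite Hessian and tends to infinity at the boundary and at infinity. So the minimizer is unique and smooth in $\theta$. At the minimizer, $C=(Z-\theta W)^{-1}$ has unit diagonal and $F'(\theta)=2\sum_{u<v}W_{uv}C_{uv}$.

The inverse of the $\{u,v\}$ block of $C$ is a Schur complement of $Z-\theta W$. Comparing off-diagonal entries gives $C_{uv}/(1-C_{uv}^2)\ge\theta W_{uv}$, that is, $2C_{uv}\ge\beta'(\theta W_{uv})$. Since $F(0)=0$, integration gives $\tr M-n-\ln\det M\ge F(1)\ge\sum_{u<v}\beta(W_{uv})$.
\end{IEEEproof}

Choose a positive test function $s_a(t)$ for each degree $a$, put $y_a=(a+t)s_a$, and define
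\[
p_a=\frac1a\int(y_a-1-\ln y_a)\dd t,\qquad B(a,b)=\int\beta(\sqrt{s_as_b})\dd t-p_a-p_b .
\]
Lemma~\ref{lem:bethe} for $L+t$, inserted in \eqref{eq:logdet}, gives
\begin{equation}\label{eq:B}
\Gamma(G)\ge\sum_{uv\in E}B(d_u,d_v).
\end{equation}

The critical test function comes from the $d$-regular tree. For $d\ge2$ let $q=d-1$, and define $\rho\in(0,1/q)$ and $g_d$ by
\begin{equation}\label{eq:rho}
t+d=q\rho+\frac1\rho,\qquad g_d=\frac\rho{1-\rho^2}.
\end{equation}
Then $t=(1-\rho)(1-q\rho)/\rho$, $|{\rm d}t|=(1-q\rho^2)\rho^{-2}\dd\rho$, and $(t+d)g_d=1+dg_d\rho$. The bounded function $g_d\rho^{{\rm dist}(u,v)}$ solves the resolvent equation on the tree, so it equals the walk sum \eqref{eq:walk} there.

\begin{lemma}[Tree integrals]\label{lem:tree}
If $d\ge3$ and $s_d=g_d$, then
\[
p_d=1-\frac{d-2}2\ln\frac d{d-2}-\ln\frac d{d-1},\qquad B(d,d)=2\tau_d=U(d,d)-2h_d .
\]
For $d\ge2$, the gap of $d$-regular graphs tends to $\tau_d$ as their girth tends to infinity.
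\end{lemma}
\begin{IEEEproof}
Here $y_d=(1+q\rho^2)/(1-\rho^2)=1+dg_d\rho$ and $\beta(g_d)=2g_d\rho+\ln(1-\rho^2)$. The first two claims follow from three integrals, of which the last two are taken by parts:
\begin{align*}
\int g_d\rho\dd t&=\int_0^{1/q}\frac{1-q\rho^2}{1-\rho^2}\dd\rho=1-\frac{d-2}2\ln\frac d{d-2},\\
\frac1d\int\ln y_d\dd t&=2\int_0^{1/q}\Big(\frac1{1+\rho}-\frac{q\rho}{1+q\rho^2}\Big)\dd\rho=\ln\frac d{d-1},\\
\int\ln(1-\rho^2)\dd t&=-2\int_0^{1/q}\frac{1-q\rho}{1+\rho}\dd\rho=2-2d\ln\frac d{d-1}.
\end{align*}
For fixed $t$, the series \eqref{eq:walk} converges geometrically. As the girth grows, $R_t(u,v)$ therefore tends to $g_d\rho$ uniformly over the edges. By \eqref{eq:entry} and dominated convergence, the average of $\gamma_{uv}$ tends to
\[
\int\frac{2t\,g_d\rho}{t+d}\dd t=2\int_0^{1/q}\Big(q-\frac{q-1}{1+\rho}-\frac{2q\rho}{1+q\rho^2}\Big)\dd\rho=2\tau_d .
\]
\end{IEEEproof}

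The next lemma is the core of the theorem. It says that no mixture of degrees falls further below the bound $U$ than a regular tree does. It is proved in Appendix~\ref{app:large} for $\delta\ge4$ and in Appendix~\ref{app:small} for $\delta\le3$.

\begin{lemma}\label{lem:core}
Every $G\in\mathcal G_\delta$ satisfies $\Gamma(G)\ge\sum_{uv\in E}\big(U(d_u,d_v)-2h_\delta\big)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mp}]
We have $2m(\vn-\HE)=\sum_{uv\in E}U(d_u,d_v)-\Gamma(G)$, so Lemmas~\ref{lem:edge} and~\ref{lem:core} give \eqref{eq:main}. The multiset of the colors $c_1$ determines $\HE$. Hence $\mathcal E_{\rm mp}(\delta)\le h_\delta/2$.

Let $d=\max\{\delta,2\}$. There are $d$-regular graphs $G$ of arbitrarily large girth \cite{ES}. Compare $d+1$ copies of $G$ with $|V(G)|$ copies of $K_{d+1}$. Both graphs are $d$-regular and have the same order, so every message passing estimator takes one value on both. By Lemma~\ref{lem:tree}, the difference of their entropies tends to $\ln(1+1/d)-\tau_d=h_\delta$.
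\end{IEEEproof}

\begin{corollary}[Entropy gap of regular graphs]
Every $d$-regular graph with $d\ge2$ satisfies $\tau_d\le\gap\le\ln(1+1/d)$, and neither bound can be improved.
\end{corollary}
\begin{IEEEproof}
Apply \eqref{eq:main} with $\delta=d$. Sharpness follows from Lemma~\ref{lem:tree} and from $K_{d+1}$.
\end{IEEEproof}

Both $\mathcal E_{\rm deg}(\delta)$ and $\mathcal E_{\rm mp}(\delta)$ equal $1/(4\delta)+O(\delta^{-2})$. For large minimum degree, message passing thus has no first-order advantage over the degree sequence in the worst case.

\section{Uncomputability of the Sharpest Bound}\label{sec:unc}

Among graphs of all orders with a given degree distribution, the largest gap is $\sum_v\frac{d_v}{2m}\ln(1+1/d_v)$. Indeed, Theorem~\ref{thm:deg} gives this upper bound, and a union of cliques attains it. We now show that nothing similar is possible once neighbor degrees are known.

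\begin{definition}[Profile]
The \emph{type} of a node is the multiset of the degrees of its neighbors. The \emph{profile} of $G$ is the distribution of the type of a uniformly random node. Let $\Delta^*(G)$ be the supremum of $\gap(G')$ over simple graphs $G'$, of any order, with the same profile as $G$.
\end{definition}

\begin{theorem}[Uncomputability]\label{thm:unc}
No algorithm, given $G\in\mathcal G_1$ and a rational $\varepsilon>0$, computes $\Delta^*(G)$ to within $\varepsilon$.
\end{theorem}

We use the following result. A \emph{test} consists of a finitely generated free group, a finite subset $K$ of it, and a function $\Phi:2^K\to[0,1]\cap\mathbb Q$. Its \emph{value} is the supremum, over actions of the group on finite sets $X$, of the average of $\Phi(\{w\in K:xw=x\})$ over $x\in X$. This is the sofic value of \cite{AL1}, with the challenges of a subgroup test averaged into one function.

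\begin{lemma}[\cite{AL1,AL2}]\label{lem:AL}
No algorithm, given a test and a rational $\varepsilon>0$, computes its value to within $\varepsilon$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:unc}]
Fix a test. Let $S$ consist of the generators and their inverses. We may enlarge $K$ to a ball of radius at least one in the word metric. Put $\kappa=|K|^3$.

\emph{First, we express the value through triangle counts.} A \emph{label} is a map $K\to\{1,\dots,\kappa\}$. Consider a simple graph $Y$ on a finite set $X$, isolated nodes allowed, with a label $\pi_x$ at each node. Put $\chi(x)=\pi_x(1)$, and let $Y[x]$ be the closed neighborhood of $x$. Call $Y$ \emph{admissible} if every $x$ satisfies two conditions.
\begin{enumerate}
\item The map $\chi$ is a bijection from $Y[x]$ onto $\pi_x(K)$. We write $x*w$ for the node of $Y[x]$ that $\chi$ sends to $\pi_x(w)$.
\item We have $\pi_{x*w}(s)=\pi_x(ws)$ whenever $s\in S$ and $w,ws\in K$.
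\end{enumerate}
Let ${\rm pot}(x)$ count the pairs $\{y,y'\}$ of distinct neighbors of $x$ with $\chi(y')\in\pi_y(K)$ or $\chi(y)\in\pi_{y'}(K)$. The number ${\rm tri}(x)$ of triangles at $x$ is at most ${\rm pot}(x)$. The \emph{score} of $Y$ is the average over $x$ of
\begin{equation}\label{eq:score}
\Phi(\{w:\pi_x(w)=\pi_x(1)\})+{\rm tri}(x)-{\rm pot}(x).
\end{equation}
It lies in $[-\kappa,1]$. We claim that the supremum of the scores of admissible graphs is the value of the test.

Given an action, join $x$ to all $xw\ne x$ with $w\in K$. Greedily choose $\chi:X\to\{1,\dots,\kappa\}$ so that it separates distinct nodes at distance at most three, and set $\pi_x(w)=\chi(xw)$. This graph is admissible and has ${\rm tri}={\rm pot}$. Its score equals the average of $\Phi$ for the action.

Conversely, let $Y$ be admissible. The two conditions give $(x*s)*s^{-1}=x$, so the maps $x\mapsto x*s$ define an action. Suppose that ${\rm tri}(x)={\rm pot}(x)$, and let $y=x*w$ and $y'=x*(ws)$. Then $\chi(y')=\pi_y(s)$, which forces $y'\in Y[y]$ and hence $y'=y*s$. By induction $xw=x*w$ for all $w\in K$, so \eqref{eq:score} equals $\Phi(\{w\in K:xw=x\})$. At every other node \eqref{eq:score} is at most $0$. This proves the claim.

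\emph{Second, we encode the labels by degrees.} Number the labels $1,\dots,r$ and take an integer $N\ge2\kappa+r$. An \emph{encoding} of an admissible $Y$ is a simple graph $G$ obtained by adding an independent set of \emph{hubs} of degree $N^5$, so that every node with label $i$ gets degree $N+i$. The union of $N^5$ copies of $Y$ always has an encoding: join each hub to all copies of one node. Admissibility at $x$ depends only on the labels of $x$ and its neighbors. So the encodings are exactly the graphs whose types all lie in a certain computable finite set $\mathcal T$.

Below, all implied constants are computable from the test and do not depend on $N$ or $Y$. We apply Lemma~\ref{lem:edge} to an encoding. There are at most $2N|X|$ edges at hubs, and each contributes at most $U(N,N^5)=O(N^{-5}\ln N)$. For an edge $xy$ of $Y$ we sort the walks in \eqref{eq:walk}.
\begin{itemize}
\item Split each walk that meets a hub at its first hub $z$. The initial pieces have total weight at most one, since they are bounded by hitting probabilities of the simple random walk. By \eqref{eq:entry}, these walks have total weight at most $\max_zR_t(z,y)\le1/(t(N^5+t))$. They add $O(N^{-5}\ln N)$ to $\gamma_{xy}$.
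\item The one-step walk adds $\ell(d_x,d_y)$.
\item Each two-step walk in $Y$ adds $(1+O(1/N))\int2t(N+t)^{-4}\dd t=1/(3N^2)+O(N^{-3})$.
\item There are at most $\kappa^j$ walks of length $j$ in $Y$. Those with $j\ge3$ add $O(N^{-3})$ in total.
\end{itemize}
Therefore
\[
\Gamma(G)=\sum_{xy\in E(Y)}\ell(d_x,d_y)+\frac1{3N^2}\sum_{x\in X}{\rm tri}(x)+O(|X|N^{-3}).
\]
Let $\mathbf z\in\mathbb Q^{\mathcal T}$ be the vector of type counts of $G$ divided by $|X|$. It carries the same information as the profile. It determines $m/|X|$, the first sum above divided by $|X|$, and the averages of the terms of \eqref{eq:score} other than ${\rm tri}$. Hence the score of $Y$ equals $\alpha(\mathbf z)\gap(G)+\alpha'(\mathbf z)+O(1/N)$, where $\alpha>0$ and $\alpha'$ are computable. Let $F(\mathbf z)$ be the supremum of the scores over encodings with vector $\mathbf z$. From any one such encoding, an algorithm for $\Delta^*$ would compute $F(\mathbf z)$ to within $O(1/N)$.

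\emph{Finally, we show that finitely many profiles suffice.} Let $\mathcal P$ be the set of nonnegative vectors on $\mathcal T$ that give the non-hub types total mass one and, for all $a,b$, give equal mass to half-edges from degree $a$ to degree $b$ and from $b$ to $a$. This is a computable bounded rational polytope, and it contains every $\mathbf z$.

For each rational point of $\mathcal P$ one can construct an encoding. Clear the denominators and match the half-edges. No loop arises, because adjacent nodes have different degrees. If the resulting multigraph has $k$ edges, replace each node $v$ by the nodes $(v,i)$, $i\in\mathbb Z_k$. Replace the $j$-th edge $uv$, where $d_u<d_v$, by the edges $(u,i)(v,i+j)$. The result is simple and has the required vector.

Disjoint unions show that $F$ is concave under rational convex combinations. Let $\mathbf z_1,\dots,\mathbf z_J$ be the vertices of $\mathcal P$, and let $\mathbf z=\sum_j\mu_j\mathbf z_j$ be a rational point of $\mathcal P$, written as a convex combination. Choose multiples $\mu_j'\ge(1-1/N)\mu_j$ of $1/(NJ)$ with sum one. Then $\mathbf z'=\sum_j\mu'_j\mathbf z_j$ equals $(1-1/N)\mathbf z+\mathbf z''/N$ for some rational $\mathbf z''\in\mathcal P$. Thus $F(\mathbf z')\ge F(\mathbf z)-(\kappa+1)/N$. The maximum of $F$ over the finitely many possible $\mathbf z'$ is therefore within $O(1/N)$ of the value of the test. Since $N$ is arbitrary, an algorithm for $\Delta^*$ would contradict Lemma~\ref{lem:AL}.
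\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:con}

On simple unweighted graphs, the guarantee of $\log_2e$ bits in \cite{Liu} can be lowered to exactly $1/4$ bit with the degree sequence and to exactly $\frac12\log_2(3/e)$ bit with anonymous deterministic message passing. Further progress in the worst case requires information that color refinement does not see, such as cycle counts.

Our extremal pairs are disconnected. The upper bounds hold for connected graphs too, but we have not determined the optimal errors within that class. The corresponding message passing problem for weighted graphs is also left open.

\appendices

\section{Proof of Lemma~\ref{lem:core} for $\delta\ge4$}\label{app:large}

In both appendices, the decimal bounds are evaluations of the stated closed forms, rounded in the safe direction.

Write $d=\delta$. Take $s_d=g_d$, and take $s_b=1/(t+b)$ for $b>d$, so that $p_b=0$. By \eqref{eq:B} it suffices to prove $U(a,b)-B(a,b)\le2h_d$ for $d\le a\le b$. Lemma~\ref{lem:tree} settles $b=d$, so let $b>d$. Since $\ell(a,b)-\ell(a,b+1)$ decreases in $a$,
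\[
U(a,b)-\ell(a,b)\le\phi(b):=2\ln(1+1/b)-1/b .
\]
For $0\le\eta\le1/12$, differentiation shows that $\phi(b)-\eta/b$ decreases on $b\ge5$. The expansions
\[
2\tau_d=\sum_{k\ge1}\frac{2}{k(k+1)d^k},\qquad p_d=\sum_{k\ge2}\frac{2^k-k-1}{k(k+1)d^k}
\]
have positive coefficients. Their values at $d=4$ thus give $2\tau_d\le1/d+0.383/d^2$ and $p_d\le0.307/d^2$. Using $\ln\frac{(d+1)^2}{d(d+2)}\ge(d+1)^{-2}$, we get
\begin{equation}\label{eq:slack}
2h_d-\phi(d+1)\ge\frac2{(d+1)^2}+\frac1{d+1}-2\tau_d\ge\frac1{d^2}\Big(\frac{d(d-1)}{(d+1)^2}-0.383\Big)\ge\frac{0.097}{d^2}.
\end{equation}

If $a>d$, then \eqref{eq:beta} gives $B(a,b)\ge\ell(a,b)-1/(6a^3)$. As $1/(6a^3)<0.042/d^2$, the claim follows from \eqref{eq:slack}.

If $a=d$, we use $1/(t+d)\le\rho\le g_d\le9\rho/8$ and $1/(t+b)\ge d/(b(t+d))$. By \eqref{eq:beta},
\[
\beta(\sqrt{s_ds_b})\ge\frac{1+dg_d\rho-g_d^2/2}{(t+d)(t+b)}\ge\frac1{(t+d)(t+b)}+\frac{d\,(d-9/16)}{b\,(t+d)^4}.
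\]
Hence $B(d,b)\ge\ell(d,b)+\eta/b-p_d$ with $\eta=(d-9/16)/(3d^2)\le1/12$. Since $\eta/(d+1)\ge0.229/d^2$,
\[
U(d,b)-B(d,b)\le\phi(d+1)-\frac\eta{d+1}+p_d\le\phi(d+1)+\frac{0.078}{d^2}\le2h_d .
\]

\section{Proof of Lemma~\ref{lem:core} for $\delta\le3$}\label{app:small}

Let $c=2h_\delta=2\ln3-2$. We show that $\Gamma(G)\ge\sum_{uv\in E}(U(d_u,d_v)-c)$ for every $G\in\mathcal G_1$. By additivity we may assume that $G$ is connected. For $K_2$ we have $\Gamma=U(1,1)$.

\subsection{Cycles and Threads}

Multiplying $\ln(2-2\cos\theta)=-2\sum_{j\ge1}\cos(j\theta)/j$ by $2-2\cos\theta$ gives
\[
f(2-2\cos\theta)=2-3\cos\theta+\sum_{j\ge2}\frac{4\cos j\theta}{j(j^2-1)} .
\]
The coefficients with $j\ge2$ are positive, so
\begin{equation}\label{eq:cycle}
\sum_{i=0}^{n-1}f\big(2-2\cos(2\pi i/n)\big)\ge2n\qquad(n\ge2).
\end{equation}
The $n$-cycle therefore has $\Gamma\ge2n\tau_2=n(U(2,2)-c)$.

Assume now that $G$ is neither $K_2$ nor a cycle. Its nodes of degree two induce disjoint paths, which we call \emph{threads}. A thread with $k$ nodes has $k-1$ inner edges and two end edges. Its block in $L$ is the tridiagonal matrix $T_k$, with eigenvalues $2-2\cos(\pi i/(k+1))$ for $1\le i\le k$. Define $\epsilon_k$ by $\Gamma(T_k)=2(k-1)\tau_2-2\epsilon_k$. We have $\Gamma(T_2)=3\ln3-4\ln2$ and $\Gamma(T_3)=2\sqrt2\ln(1+\sqrt2)-2\ln2$. Inequality \eqref{eq:cycle} with $n=2k+2$ gives $\tr f(T_k)\ge2k+2-4\ln2$. Hence
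\[
\epsilon_1=0,\qquad\epsilon_2<0.0453,\qquad\epsilon_3<0.0605,\qquad\epsilon_k\le3\ln2-2<0.07945\ \text{ for all }k .
\]
Let $\zeta_k(t)$ be the first diagonal entry of $(T_k+t)^{-1}$. Then $\zeta_k=1/(t+2-\zeta_{k-1})$ with $\zeta_0=0$, so $\zeta_k$ increases with $k$. Explicitly,
\begin{equation}\label{eq:zeta}
\zeta_1=\frac1{t+2},\qquad\zeta_2=\frac{1/2}{t+1}+\frac{1/2}{t+3},\qquad\zeta_3=\frac{1/2}{t+2}+\sum_\pm\frac{1/4}{t+2\pm\sqrt2}.
\end{equation}

\subsection{Credits of the Edges}

Eliminate from $L+t$ all threads and all leaves whose neighbor has degree at least three. The Schur complement $M$ is a Stieltjes matrix with $|M_{uv}|\ge A_{uv}$ off the diagonal, and
\[
M_{vv}\le d_v+t-\sum\zeta .
\]
The sum runs over the edges from $v$ to eliminated nodes, with $\zeta=\zeta_k$ for a thread of $k$ nodes and $\zeta=1/(t+1)$ for a leaf.

Apply Lemma~\ref{lem:bethe} to $M$. At a remaining leaf use $s_v=1/M_{vv}=1/(t+1-\zeta_k)$. At the other nodes use
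\[
s_3=g_3,\qquad s_b=\frac1{t+b-1}\quad(b\ge4),
\]
for which $p_3=1+\ln2-\frac32\ln3$ and $p_b=\ln\frac b{b-1}-\frac1b$. Insert the result in \eqref{eq:logdet}. Each thread contributes a further $\Gamma(T_k)$, and we charge $\epsilon_k$ to each of its end edges. It follows that $\Gamma(G)$ is at least the sum of the following credits.
\begin{center}
\begin{tabular}{l|l}
\toprule
Edge & Credit\\
\midrule
$(2,2)$ & $2\tau_2$\\
$(1,2)$, thread of $k$ nodes & $-\int\ln\big(1-\zeta_k/(t+1)\big)\dd t-\epsilon_k$\\
$(1,b)$, $b\ge3$ & $\int s_b/(t+1)\dd t-p_b$\\
$(2,b)$, $b\ge3$, thread of $k$ nodes & $\int\zeta_ks_b\dd t-p_b-\epsilon_k$\\
$(a,b)$, $3\le a\le b$ & $B(a,b)$\\
\bottomrule
\end{tabular}
\end{center}
It remains to check that each credit is at least $U(a,b)-c$. Equality holds for $(2,2)$ and, by Lemma~\ref{lem:tree}, for $(3,3)$.

For $(1,2)$ with $k=1$, formula \eqref{eq:logdet} for a $2\times2$ matrix shows that the credit is
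\[
\sqrt5\ln\frac{3+\sqrt5}2-2\ln2>0.765>U(1,2)-c .
\]
For $k\ge2$ the integral is larger by at least $\int(\zeta_2-\zeta_1)/(t+1)\dd t=\frac12+\frac14\ln3-\ln2>0.081$, which exceeds $\epsilon_k$.

\subsection{Edges with $b=3$}

Use \eqref{eq:rho} with $d=3$. The measure $g_3\rho\dd t$ becomes ${\rm d}\nu=\frac{1-2\rho^2}{1-\rho^2}\dd\rho$ on $(0,1/2)$. Its moments $m_j=\int\rho^j\dd\nu$ are
\[
m_0=1-\tfrac12\ln3,\qquad m_1=\tfrac14+\tfrac12\ln\tfrac34,\qquad m_2=\tfrac7{12}-\tfrac12\ln3 .
\]
By the Cauchy--Schwarz inequality,
\[
I(x):=\int\frac{g_3\dd t}{t+x}=\int\frac{\dd\nu}{1+(x-3)\rho+2\rho^2}\ge\frac{m_0^2}{m_0+(x-3)m_1+2m_2}.
\]
This gives
\begin{equation}\label{eq:I}
I(1)>0.6628,\qquad I(2)>0.4923,\qquad I(3)>0.3915,\qquad I(4)>0.3250 .
\end{equation}
The credit of a $(1,3)$-edge is $I(1)-p_3>0.61>U(1,3)-c$.

For a $(2,3)$-edge put $I_k=\int\zeta_kg_3\dd t=\int(\zeta_k/\rho)\dd\nu$. Since $U(2,3)-c+p_3<0.4823$, it suffices to show $I_k-\epsilon_k\ge0.4823$. The recursion for $\zeta_k$ reads $\rho/\zeta_k=1-\rho+2\rho^2-\rho\zeta_{k-1}$. For $\rho\le1/2$ it yields, in turn,
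\[
\frac{\zeta_1}\rho\ge1,\qquad\frac{\zeta_2}\rho\ge\frac1{1-\rho+\rho^2},\qquad\frac{\zeta_3}\rho\ge1+\rho,\qquad\frac{\zeta_4}\rho\ge\frac{1+\rho}{1-\rho^4}\ge(1+\rho)(1+\rho^4).
\]
The third step uses $(1+2\rho)(1-\rho+\rho^2)\le1+\rho$. Also $(1+\rho)\dd\nu\ge{\rm d}\rho$, so $\int(1+\rho)\rho^4\dd\nu\ge1/160$. Therefore
\begin{gather*}
I_1=I(2)>0.4923,\qquad I_2\ge\frac{m_0^2}{m_0-m_1+m_2}>0.5365,\\
I_3\ge m_0+m_1>0.5568,\qquad I_k\ge m_0+m_1+\frac1{160}>0.5630\quad(k\ge4).
\end{gather*}
In every case $I_k-\epsilon_k>0.4835$.

\subsection{Edges with $b\ge4$}

Write the credit as $\ell(a,b-1)-p_b+\xi$. We must show that $\xi\ge\Theta(a,b)$, where
\[
\Theta(a,b)=Q_b-\big[\ell(a,b-1)-\ell(a,b+1)\big],\qquad Q_b=\ln\frac{b+1}{b-1}-\frac1b-c .
\]
The function $\Theta$ increases in $a$, and $Q_b$ decreases in $b$. For $b\ge9$ we thus have $\Theta(a,b)\le Q_9<-0.085$. Evaluating $\Theta(2,b)$, $\Theta(3,b)$, and $\Theta(b,b)$ for $4\le b\le8$ gives the upper bounds in Table~\ref{tab:cases}. The lower bounds on $\xi$ are obtained as follows.
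\begin{itemize}
\item For $a=1$, and for $a=2$ with $k=1$, we have $\xi=0$.
\item For $a=2$ and $k\ge2$, we have $\xi=\int(\zeta_k-\zeta_1)s_b\dd t-\epsilon_k>-0.080$. For $b=5$ the integral is at least $\frac12\ell(1,4)+\frac12\ell(3,4)-\ell(2,4)>0.028$ by \eqref{eq:zeta}. For $b=4$ and $k=2$ it is $\frac12\ell(1,3)+\frac16-\ell(2,3)>0.035$. For $b=4$ and $k\ge3$ it is at least $\frac14\sum_\pm\ell(2\pm\sqrt2,3)-\frac12\ell(2,3)>0.04446$.
\item For $a=3$, note that $(g_3s_b)^2\le g_3^2/(t+3)^2\le g_3\rho^3$, because $(1-\rho^2)(1+2\rho^2)^2\ge1$. By \eqref{eq:beta},
\[
\xi\ge I(b-1)-\ell(3,b-1)-p_3-m_2/2,
\]
and $p_3+m_2/2<0.06225$. For $b=4,5$ we use \eqref{eq:I}. For $b\ge6$ we use $I(b-1)\ge\ell(3,b-1)$, which holds since $g_3\ge1/(t+3)$.
\item For $4\le a\le b$, inequality \eqref{eq:beta} gives
\[
\xi\ge\ell(a-1,b-1)-\ell(a,b-1)-p_a-\frac1{6(a-1)^3}\ge\Big(\frac1{b-1}-\ln\frac b{b-1}\Big)-p_4-\frac1{162}.
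\]
The bracket is positive, and $p_4+1/162<0.044$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Lower bounds on $\xi$ and upper bounds on $\Theta(a,b)$.}
\label{tab:cases}
\begin{tabular}{l||rr|rr|rr}
\toprule
 & \multicolumn{2}{c|}{$b=4$} & \multicolumn{2}{c|}{$b=5$} & \multicolumn{2}{c}{$b\ge6$}\\
 & $\xi\ge$ & $\Theta\le$ & $\xi\ge$ & $\Theta\le$ & $\xi\ge$ & $\Theta\le$\\
\midrule
$a\le2$ & $-0.035$ & $-0.036$ & $-0.052$ & $-0.063$ & $-0.080$ & $-0.082$\\
$a=3$ & $-0.005$ & $-0.014$ & $-0.025$ & $-0.048$ & $-0.063$ & $-0.070$\\
$4\le a\le b$ & $0.001$ & $0$ & $-0.018$ & $-0.032$ & $-0.044$ & $-0.055$\\
\bottomrule
\end{tabular}
\end{table}

In each case $\xi>\Theta(a,b)$, which completes the proof of Lemma~\ref{lem:core}.

\end{document}
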